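\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KL}{d_{KL}}
\newcommand{\TV}{d_{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Deep Variational Bayes Neural Networks:\\ A Necessary and Sufficient Condition for Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field variational Bayes is routinely applied to deep networks that carry a fixed Gaussian prior and have more weights than observations. Existing consistency theory does not cover this practice. We determine exactly when it is valid for nonparametric regression with fully connected logistic networks of depth $L$ and width $k\to\infty$. The Gaussian mean-field variational posterior is Hellinger consistent for every square integrable regression function if and only if
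\[
k+Lk^{1-1/L}+L\min\{k\log\log L,\ \log L\}=o(n).
\]
For $\log k\le L\le e^k$ this says that the number of \emph{nodes} is $o(n)$, while the number of weights may be almost $n^2$. No tempering, sparsity or rescaling of the prior is used. The three terms come from three different ways in which the approximation can fail. The last one is due to the Gaussian form of the variational family. We give architectures for which the true posterior and the unrestricted mean-field posterior are consistent for every regression function, while the Gaussian mean-field posterior is inconsistent for every non-constant one. The results also hold when the noise scale is replaced by a consistent estimate.
\end{abstract}

\section{Introduction}

Bayesian neural networks go back to \cite{Mac92} and \cite{Neal96}. Their frequentist theory starts with \cite{Lee00}, who built on \cite{BSW99} to prove posterior consistency for one hidden layer of logistic nodes under independent Gaussian priors. The networks fitted today are deep and often have more weights than observations. Their posterior is usually replaced by a variational Bayes (VB) approximation \citep{Gra11,Blu15}. This article determines the depths and widths for which that approximation is consistent.

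We consider fully connected networks with $L=L_n$ hidden layers of $k=k_n$ nodes each. For a vector $h$, write $\tilde h=(1,h)$. The regression function is modeled as
\begin{equation}\label{e:net}
h^0(x)=x,\qquad h^l(x)=\psi\big(W^l\tilde h^{l-1}(x)\big),\quad l=1,\dots,L,\qquad f_\theta(x)=\beta^\top\tilde h^L(x),
\end{equation}
where the logistic function $\psi(u)=1/(1+e^{-u})$ acts on each coordinate. All weights and biases have independent $N(0,\zeta^2)$ priors with $\zeta$ fixed. The variational posterior (VP) is the product of Gaussian distributions that is closest to the posterior in Kullback--Leibler divergence.

The closest earlier work is \cite{BM20}. For $L=1$ and $k_n\sim n^a$ with $a<1$, they proved that the VP is consistent when the true function has an approximating network with controlled coefficients. They asked which conditions would be needed for deep networks, and they suggested that VB requires more than the true posterior does. \cite{BLM20,BLM24} treat classification, including dense deep networks, with fewer weights than observations.

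General convergence theorems for variational posteriors are given by \cite{AR20}, \cite{YPB20} and \cite{ZG20}. For deep networks they yield near-minimax rates once the prior is designed for the purpose. \cite{CA20} and \cite{BSC20} use spike-and-slab priors, and \cite{OL24} place a prior on the architecture. \cite{CE24} allow overparameterized networks, with a tempered likelihood and heavy-tailed priors of vanishing scale. \cite{KK25} cover Gaussian priors, for the true posterior and a width tuned to the smoothness. All these conditions are sufficient ones. In the other direction, \cite{TT18} observed that VB prunes hidden nodes. \cite{Cok22} proved that, for a fixed data set, odd activations and a prior scaled by the width, the VP predictive distribution reverts to that of the prior as $k\to\infty$. See \cite{Hui22} and \cite{ZR26} for the effect of tempering in related limits. To our knowledge, no condition on a deep architecture has been shown to be both necessary and sufficient for consistency.

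\medskip
{\it Our contribution:} We prove that the VP is consistent for every $f_0\in L_2$ if and only if
\begin{equation}\label{e:C}
\cC(k,L)=k+Lk^{1-1/L}+L\min\{k\log\log L,\ \log L\}
\end{equation}
is $o(n)$. Apart from $k_n\to\infty$, the two sequences $k_n$ and $L_n$ are arbitrary. At any fixed depth $L\ge2$ the condition is $k_n=o(n)$, which allows any $o(n^2)$ number of weights. The admissible depth, on the other hand, stops short of $n$: a width sequence that makes the VP consistent exists if and only if $L_n=o(n/\log\log n)$. This limit does not apply to the true posterior, nor to mean-field families with non-Gaussian factors. So there are architectures in which the Gaussian approximation alone destroys consistency.

Each term in \eqref{e:C} has its own cause. The output weights inject a variance of order $k/n$. The weights that stay near the prior act as noise in every layer, and carrying one bit through $L$ such layers costs $Lk^{1-1/L}$ in Kullback--Leibler divergence. In a very deep network the bit must also survive rare events, and this costs the third term.

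Several ingredients are borrowed. Sending a bit along a bundle of unreliable units is the idea of \cite{vN56}. Bounding the loss of information along a chain of noisy channels follows \cite{Dob56}, \cite{ES99} and \cite{PW16}. The description of a mean-field layer as a Gaussian channel is the local reparameterization of \cite{KSW15}. A budget on the divergence from the prior is the tool of \cite{Cok22}, and an exponent of the same form as $1-1/L$ appears in their calculation for linear networks. We avoid sieves by using the fact that, with known variance, a Gaussian mean can be tested against all distant alternatives at once \citep{Bar02}.

Section \ref{s:model} sets out the model. Section \ref{s:known} contains the main results for a known scale, and Section \ref{s:unknown} treats an estimated scale. Section \ref{s:vb} concerns the VB estimator of the regression function, and Section \ref{s:disc} is a discussion. The supporting lemmas and propositions are proved in the Appendix.

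\section{Model and Assumptions}\label{s:model}

We observe
\[
y_i=f_0(x_i)+\xi_i,\qquad i=1,\dots,n,
\]
where the $x_i$ are uniform on $[0,1]^p$, the $\xi_i$ are $N(0,\sigma_0^2)$, and all are independent. The dimension $p$ is fixed. The only assumption on the true function is $f_0\in L_2([0,1]^p)$.

\head{Architecture:} The parameter of \eqref{e:net} is $\theta=(W,\beta)$, where $W=(W^1,\dots,W^L)$. It has $k(p+1)+(L-1)k(k+1)+k+1$ coordinates. We assume throughout that $k_n\to\infty$. Put $\cC_n=\cC(k_n,L_n)$, where $\log\log L$ is read as $1$ if $L<16$. Up to constant factors,
\[
\cC(k,L)\asymp
\begin{cases}
k+Lk^{1-1/L}, & L\le\log k,\\
kL, & \log k\le L\le e^k,\\
L\min\{k\log\log L,\log L\}, & L\ge e^k.
\end{cases}
\]

\head{Distances:} We write $\KL(q,q')=\int\log(dq/dq')\,dq$ for the Kullback--Leibler divergence and $\TV\in[0,1]$ for the total variation distance. Following \cite{BM20}, we put $d_H(l,l')=\int(\sqrt l-\sqrt{l'})^2$. The symbols $|\cdot|$, $\|\cdot\|_\op$ and $\|\cdot\|_2$ denote the Euclidean, operator and $L_2$ norms.

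\head{Conventions:} ``With high probability'' (w.h.p.) means with probability tending to one under the true model. The constant $A$ may change from line to line. It depends only on $p$, $\zeta$, $\sigma_0$ and the limit $\sigma$ of Section \ref{s:unknown}. The constant $A'$ may also depend on $f_0$ and on a chosen accuracy.

\section{Consistency of variational posterior with $\sigma$ known}\label{s:known}

\head{Likelihood:} Let $\xi=(\xi_i)_{i\le n}$ and $\Delta_\theta=(f_\theta(x_i)-f_0(x_i))_{i\le n}$. With scale $\hs$ in the Gaussian likelihood, the log likelihood ratio of $f_\theta$ to $f_0$ is
\begin{equation}\label{e:G}
G(\theta)=\frac{|\xi|^2-|\xi-\Delta_\theta|^2}{2\hs^2}.
\end{equation}
In this section $\hs=\sigma_0$.

\head{Posterior:} Under the prior $\Pi$ the coordinates of $\theta$ are independent $N(0,\zeta^2)$. The posterior is $d\Pi_n\propto e^{G}\,d\Pi$.

\head{Variational family:} Let $\cQ_n$ be the set of laws under which the coordinates of $\theta$ are independent nondegenerate Gaussians. The VP $\pi^*$ is any minimizer of $\KL(q,\Pi_n)$ over $\cQ_n$. Equivalently, it minimizes
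\[
J(q)=\KL(q,\Pi)-E_qG .
\]
A minimizer exists, because $J$ is continuous and tends to infinity when a mean or a log variance diverges.

\head{Hellinger neighborhood:} Let $l_\theta$ and $l_0$ be the densities of $(x,y)$ under $f_\theta$ and $f_0$, both with scale $\sigma_0$. Then
\[
d_H(l_0,l_\theta)=\int\omega\big(f_\theta(x)-f_0(x)\big)\,dx,\qquad \omega(u)=2\big(1-e^{-u^2/(8\sigma_0^2)}\big).
\]
Put $\cV_\varepsilon=\{\theta:d_H(l_0,l_\theta)<\varepsilon\}$. A sequence of data-dependent laws $q_n$ is \emph{consistent at $f_0$} if $q_n(\cV_\varepsilon^c)\to0$ in probability for every $\varepsilon>0$. Since $d_H\le2$, this is equivalent to $E_{q_n}d_H(l_0,l_\theta)\to0$ in probability.

\begin{theorem}\label{t:main}
The variational posterior $\pi^*$ is consistent at every $f_0\in L_2([0,1]^p)$ if and only if $\cC_n=o(n)$.
\end{theorem}

The sufficiency part needs no approximation rate for $f_0$ and no bound on the coefficients of an approximating network. Above the threshold, the failure is not confined to special functions.

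\begin{theorem}\label{t:fail}
Suppose $\cC_n/n\to\infty$ and $f_0$ is not almost everywhere constant. Then there is $\varepsilon>0$ such that $\pi^*(\cV_\varepsilon^c)\ge\varepsilon$ w.h.p.
\end{theorem}

The next theorem shows that the third term of $\cC_n$ is due to the Gaussian family.

\begin{theorem}\label{t:sep}
Suppose $L_nk_n\log k_n=o(n)$. Then the true posterior $\Pi_n$ is consistent at every $f_0\in L_2([0,1]^p)$. So is any sequence $q_n$ that minimizes $\KL(q,\Pi_n)$ over all product laws up to an error $o_P(n)$.
\end{theorem}

Take, for example, $k_n=\lceil\log\log\log n\rceil$ and $L_n=\lceil n/\sqrt{\log\log n}\,\rceil$. The hypotheses of Theorems \ref{t:fail} and \ref{t:sep} then hold together.

\medskip
The proofs use the following quantities. Let $H(q)$ and $H_\beta(q)$ be the Kullback--Leibler divergences of the marginals of $W$ and $\beta$ under $q$ from their priors. For $q\in\cQ_n$,
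\[
J(q)=H(q)+H_\beta(q)-E_qG.
\]
Define
\[
\Gamma(W)=\max_{l}\frac{\|W^l\|_\op^2}{2\zeta^2},\qquad \Lambda(q)=\Gamma(E_qW).
\]
Jensen's inequality and the formula for the divergence between Gaussians give, for $q\in\cQ_n$,
\begin{equation}\label{e:Lam}
\Lambda(q)\le E_q\Gamma,\qquad \Lambda(q)\le H(q).
\end{equation}
Finally, the influence of the input on the output is measured by
\[
\tau(q)=\sup_{x,x'}\TV\big(\text{law of }f_\theta(x)\text{ under }q,\ \text{law of }f_\theta(x')\text{ under }q\big).
\]

\begin{proof}[Proof of Theorems \ref{t:main} and \ref{t:fail}]
\emph{Sufficiency.} Let $\cC_n=o(n)$, so that $k=o(n)$ and $L\le n$ for large $n$. Fix $\delta>0$. By Proposition \ref{p:build}, w.h.p.
\[
J(\pi^*)\le\tfrac k2\log n+\delta n .
\]
By Proposition \ref{p:floor}, w.h.p.
\[
H_\beta(\pi^*)\ge\tfrac k2\log n-0.9\,\Lambda(\pi^*)-o(n).
\]
Subtracting and using \eqref{e:Lam}, we obtain w.h.p.
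\begin{equation}\label{e:key}
H(\pi^*)-0.9\,E_{\pi^*}\Gamma-E_{\pi^*}G\le2\delta n .
\end{equation}
Since $\delta$ is arbitrary, Proposition \ref{p:fit} gives $H(\pi^*)+E_{\pi^*}|\Delta_\theta|^2=o_P(n)$. Proposition \ref{p:gen} then gives consistency.

\emph{A lower bound.} For every $q$, comparing the law of $f_\theta(x)$ with that of $f_\theta(0)$ gives
\begin{equation}\label{e:const}
E_qd_H(l_0,l_\theta)\ge\inf_{t\in\mathbb R}\int\omega(t-f_0(x))\,dx-2\tau(q).
\end{equation}
The integral is continuous in $t$ and tends to $2$ as $|t|\to\infty$. So the infimum is positive unless $f_0$ is almost everywhere constant.

\emph{Necessity.} Suppose $\cC_n\ge\epsilon n$ along a subsequence, for some $\epsilon>0$. Passing to a further subsequence, we may assume that one of the following two cases holds.

\emph{Case I: $\cC_n/k$ is bounded.} Then $k/n$ is bounded away from zero. Also $L\le k$ eventually, because $L>k$ implies $\cC_n\ge k^2/e$. By Proposition \ref{p:wide}, $\pi^*$ is inconsistent at every $f_0$.

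\emph{Case II: $\cC_n/k\to\infty$.} Let $c_0$ be the constant of Proposition \ref{p:forget}. Take $f_0(x)=t\,x^{(1)}$, where $x^{(1)}$ is the first coordinate and $t>0$ is small. We claim that $H(\pi^*)\le c_0\cC_n$ w.h.p.\ along a further subsequence. There are three possibilities.
\begin{itemize}
\item If $L>\max(n,k)$, the claim follows from Proposition \ref{p:budget}(2).
\item If $L\le\max(n,k)$ and $k/n$ is bounded away from zero, Proposition \ref{p:budget}(1) gives $H(\pi^*)=O(k)=o(\cC_n)$ w.h.p.
\item If $L\le n$ and $k=o(n)$, Proposition \ref{p:budget}(3) gives $H(\pi^*)\le A(t+t^2)n$ w.h.p. This is at most $c_0\epsilon n$ for small $t$.
\end{itemize}
Proposition \ref{p:forget} now gives $\tau(\pi^*)\to0$ in probability, and \eqref{e:const} shows that $\pi^*$ is inconsistent at $f_0$.

\emph{Theorem \ref{t:fail}.} Every subsequence has a further subsequence that falls under Case I or Case II. In Case I we now have $k\ge n$ eventually, and Proposition \ref{p:wide} applies with $\epsilon=1$. In Case II, parts (1) and (2) of Proposition \ref{p:budget} give $H(\pi^*)=o_P(\cC_n)$ for any $f_0$, so Proposition \ref{p:forget} and \eqref{e:const} apply. In both cases $E_{\pi^*}d_H\ge c$ w.h.p., with $c>0$ not depending on the subsequence. Hence $\pi^*(\cV_{c/2}^c)\ge c/4$ w.h.p.
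\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sep}]
The posterior minimizes $J$ over all laws. By Proposition \ref{p:box}, both $\Pi_n$ and $q_n$ therefore satisfy $J\le\delta n$ w.h.p.\ for every $\delta>0$. For any law $q$ we have $H(q)\le\KL(q,\Pi)$ and $\Gamma\ge0$. Hence Propositions \ref{p:fit} and \ref{p:gen} apply.
\end{proof}

The main step for sufficiency is \eqref{e:key}. The usual argument needs $J(\pi^*)=o_P(n)$ and a sieve of entropy $o(n)$. Here the output weights alone can cost $\frac k2\log n\gg n$, and the network has up to $o(n^2)$ weights. Proposition \ref{p:floor} shows that the cost $\frac k2\log n$ cancels: a Gaussian product law can avoid it only by making the operator norm of some layer large. Proposition \ref{p:fit} shows that the same divergence cannot pay both for a large operator norm and for fitting the noise.

\section{Consistency of variational posterior with $\sigma$ unknown}\label{s:unknown}

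When $\sigma_0$ is unknown, we insert an estimate $\hs$ in \eqref{e:G}. It may be computed from the same data. We assume
\begin{equation}\label{e:S}
\hs\to\sigma\ \text{ in probability, for some }\sigma\in[\sigma_0,\infty).
\end{equation}
The choice $\sigma>\sigma_0$ corresponds to a tempered likelihood.

\begin{theorem}\label{t:scale}
Under \eqref{e:S}, Theorems \ref{t:main}, \ref{t:fail} and \ref{t:sep} remain valid.
\end{theorem}

\begin{proof}
All results of the Appendix are proved under \eqref{e:S}, so the proofs of Section \ref{s:known} apply unchanged.
\end{proof}

\begin{remark}
One estimate satisfies \eqref{e:S} with $\sigma=\sigma_0$ for every $f_0\in L_2$. Divide $[0,1]^p$ into $N_n$ equal cubes, where $N_n\to\infty$ and $N_n=o(n)$. Let $P$ be the projection in $\mathbb R^n$ that averages within cubes, and put $\hs^2=|(I-P)y|^2/n$. Since $P$ has rank at most $N_n$, we have $|(I-P)\xi|^2/n\to\sigma_0^2$. The expectation of $|(I-P)(f_0(x_i))_i|^2/n$ is at most the squared $L_2$ distance from $f_0$ to the functions constant on the cubes, which tends to zero.
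\end{remark}

\section{Consistency of variational Bayes}\label{s:vb}

Suppose $|f_0|\le M$, and let $T_M$ denote truncation to $[-M,M]$. Consider the VB estimator
\[
\hat f_n(x)=\int T_M\big(f_\theta(x)\big)\,\pi^*(d\theta).
\]

\begin{corollary}
Assume \eqref{e:S}.
\begin{enumerate}
\item If $\cC_n=o(n)$, then $\|\hat f_n-f_0\|_2\to0$ in probability.
\item If $\cC_n/\max(n,k_n)\to\infty$, then $\sup_{x,x'}|\hat f_n(x)-\hat f_n(x')|\to0$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $(T_Mf_\theta-f_0)^2\le\min\{(f_\theta-f_0)^2,4M^2\}$, which is at most a constant times $\omega(f_\theta-f_0)$. Part 1 follows from Jensen's inequality and Theorems \ref{t:main} and \ref{t:scale}. In part 2, Proposition \ref{p:budget} gives $H(\pi^*)=o_P(\cC_n)$. The supremum is at most $2M\tau(\pi^*)$, which tends to zero by Proposition \ref{p:forget}.
\end{proof}

\section{Discussion}\label{s:disc}

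For fully connected logistic networks with a fixed Gaussian prior, the validity of mean-field VB is decided by the single number $\cC(k,L)$. Over most of the range of depths, this number counts nodes rather than weights. An unused hidden weight costs nothing when it stays at its prior. The price is paid by the nodes that must be heard above the noise which such weights create. When $\cC_n$ is much larger than both $n$ and $k_n$, the VB estimator becomes a constant function.

Our results concern consistency and give no contraction rates. They apply to global minimizers of the variational objective, with equal widths in all layers. We have also not treated a prior on $\sigma$. Proposition \ref{p:fit} uses $\sigma\ge\sigma_0$ in an essential way, and we do not know whether a variational factor for $\sigma$ can underestimate the scale when there are more weights than observations.

\section{Appendix}

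Throughout, \eqref{e:S} holds and $n$, hence $k$, is large.

\subsection{General Lemmas}

We use the Donsker--Varadhan inequality
\begin{equation}\label{e:DV}
E_q\varphi\le H(q)+\log\int e^{\varphi}\,d\Pi\qquad\text{for every function }\varphi(W)\ge0 .
\end{equation}
Taking $\varphi$ to be a multiple of an indicator gives $q(\mathcal B)\le(H(q)+\log2)/\log(1/\Pi(\mathcal B))$ for every set $\mathcal B$ of values of $W$. We also use the normal tail bound $\Phi(-t)\ge c_\eta e^{-(1+\eta)t^2/2}$, valid for $t\ge0$ and $\eta>0$. By Chernoff's bound we mean that a sum of independent indicators with mean at least $m$ is below $m/2$ with probability at most $e^{-m/8}$.

For $q\in\cQ_n$, write the law of a hidden weight as $N(\zeta\mu,\zeta^2s^2)$. We call $\mu$ and $s$ its normalized mean and standard deviation. Its \emph{cost} is its divergence from the prior, $\kappa=\frac12(\mu^2+s^2-1-\log s^2)$. This satisfies
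\begin{equation}\label{e:cost}
\mu^2\le2\kappa,\qquad e^{-1-2\kappa}\le s^2\le2+4\kappa .
\end{equation}
The cost of a node is the sum of the costs of its incoming weights, including the bias. The cost of a layer is the sum over its nodes, and $H(q)$ is the sum over the layers.

For fixed $x$, the sequence $h^1(x),\dots,h^L(x)$ is a Markov chain under $q$. Given the input $h$ of a layer, node $j$ has output
\begin{equation}\label{e:chain}
\psi\big(\zeta(a_j+v_jg_j)\big),\qquad a_j=\sum_i\mu_{ji}\tilde h_i,\qquad v_j^2=\sum_is_{ji}^2\tilde h_i^2,
\end{equation}
where the $g_j$ are independent standard normal variables. All inputs have coordinates in $[0,1]$.

\begin{lemma}\label{l:node}
Let a node have cost $\kappa$ and input $h$, and put $u=|\tilde h|$.
\begin{enumerate}
\item $|a|\le\sqrt{2\kappa}\,u$ and $v^2\le(2+4\kappa)u^2$.
\item $v^2\ge u^2/2-11\kappa$ and $v^2\ge0.995u^2-A\kappa$.
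\item There is a constant $A_1\ge1$ such that the output is at least $e^{-A_1(1+\kappa)}$ with probability at least $e^{-A_1(1+\kappa)}$. When this happens we say that the node is \emph{on}.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from \eqref{e:cost}. A weight with $s^2<1/2$ costs more than $1/11$, so there are at most $11\kappa$ such weights. This gives the first bound of part 2, and the second is proved in the same way.

If $u^2\ge44\kappa$, then $v\ge u/2$. The output is then at least $1/2$ with probability at least $\Phi(-\sqrt{8\kappa})$. If $u^2<44\kappa$, then $|a|\le10\kappa$. The output is then at least $\psi(-10\zeta\kappa)\ge\frac12e^{-10\zeta\kappa}$ with probability at least $1/2$. This proves part 3.
\end{proof}

\begin{lemma}\label{l:var}
Suppose layers $l-1$ and $l$ each cost at most $bk$, where $b\ge1$. There is a constant $A_2$ such that the following hold with $v_*^2=ke^{-A_2b}$.
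\begin{enumerate}
\item If all nodes of layer $l-1$ are on, then $|\tilde h^{l-1}|\ge v_*$, and $v_j\ge v_*$ for every node $j$ of layer $l$.
\item Whatever the input of layer $l-1$, the probability that $\min_jv_j<v_*$ in layer $l$ is at most $k\exp(-v_*^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
At least $k/2$ nodes of layer $l-1$ cost at most $2b$. Each of them is on with probability at least $\lambda=e^{-3A_1b}$, and then has output at least $\lambda$. At most $k/4$ weights of node $j$ cost more than $4b$. Hence there is a set $I_j$ of at least $k/4$ of these nodes with $s_{ji}^2\ge e^{-1-8b}$ for $i\in I_j$. Part 1 follows.

By Chernoff's bound, at least $\lambda k/8$ nodes of $I_j$ are on, except with probability $e^{-\lambda k/32}$. In that case $v_j^2\ge\lambda^3e^{-1-8b}k/8$. A union bound over $j$ gives part 2.
\end{proof}

\begin{lemma}\label{l:tv}
Let $Q=\bigotimes_jN(a_j,v_j^2)$ and $Q'=\bigotimes_jN(a_j',v_j'^2)$, with all $v_j,v_j'\ge v_*$. Put $D^2=(|a-a'|^2+|v-v'|^2)/v_*^2$. Then $\TV(Q,Q')\le D$ and $1-\TV(Q,Q')\ge\frac12e^{-D^2/2}$.
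\end{lemma}

\begin{proof}
The affinity $\alpha=\int\sqrt{dQ\,dQ'}$ satisfies
\[
-\log\alpha=\sum_j\Big\{\frac12\log\Big(1+\frac{(v_j-v_j')^2}{2v_jv_j'}\Big)+\frac{(a_j-a_j')^2}{4(v_j^2+v_j'^2)}\Big\}\le\frac{D^2}4 .
\]
Both claims follow from $\TV\le\sqrt{1-\alpha^2}$.
\end{proof}

\begin{lemma}\label{l:null}
Put $\rho_j=n^{-1}\sum_iE_{\pi^*}\tilde h^L_j(x_i)^2\le1$. The variance of $\beta_j$ under $\pi^*$ equals $(\zeta^{-2}+n\rho_j/\hs^2)^{-1}$. Moreover,
\begin{equation}\label{e:null}
J(\pi^*)\le\frac k2\log n+Ak+n\Big(\frac{\|f_0\|_2^2}{2\sigma^2}+o_P(1)\Big),
\end{equation}
and w.h.p.
\begin{equation}\label{e:crude}
H(\pi^*)+H_\beta(\pi^*)\le\frac k2\log n+A'(k+n).
\end{equation}
\end{lemma}

\begin{proof}
The variance $w$ of $\beta_j$ enters $J$ only through $\frac w2(\zeta^{-2}+n\rho_j/\hs^2)-\frac12\log w$. Minimizing over $w$ gives the first claim.

Let $q$ keep the prior on $W$ and take $\beta_j\sim N(0,1/n)$. Then $\KL(q,\Pi)\le\frac{k+1}2\log n+Ak$ and
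\[
-2\hs^2E_qG\le\sum_if_0(x_i)^2+2\sum_i\xi_if_0(x_i)+k+1 .
\]
The law of large numbers gives \eqref{e:null}. Finally, w.h.p.\ $G\le|\xi|^2/(2\hs^2)\le n$ for all $\theta$, which gives \eqref{e:crude}.
\end{proof}

\subsection{Propositions for sufficiency in Theorem \ref{t:main} and for Theorem \ref{t:sep}}

\begin{proposition}\label{p:build}
If $\cC_n=o(n)$, then for every $\delta>0$ we have $J(\pi^*)\le\frac k2\log n+\delta n$ w.h.p.
\end{proposition}

\begin{proof}
Fix $\eta>0$. We construct a non-random $q\in\cQ_n$ such that, for large $n$,
\begin{equation}\label{e:goal}
H(q)\le A'\cC_n,\qquad H_\beta(q)\le\frac{k+1}2\log n+A'k,\qquad E_q\|f_\theta-f_0\|_2^2\le10\eta .
\end{equation}
This is enough. Indeed, $-2\hs^2E_qG=E_q|\Delta_\theta|^2-2\xi^\top E_q\Delta_\theta$. The first term is nonnegative with mean at most $10\eta n$, and the second is centered with variance $O(n)$. So $J(q)\le\frac k2\log n+\delta n$ except with probability $A\eta/\delta+o(1)$, and $\eta$ is arbitrary.

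\emph{Approximation.} Indicators of half-spaces span a dense subspace of $L_2([0,1]^p)$ \citep{HSW89}. Choose
\[
f^\circ=\sum_{t=1}^rb_t\chi_t,\qquad \chi_t(x)=1\{w_t^\top\tilde x>0\},\qquad w_t\ne0,
\]
with $\|f^\circ-f_0\|_2^2\le\eta$, and put $\bar b=\sum_t|b_t|$. Rescale the $w_t$ so that the set $X_0=\{x:\min_t|w_t^\top\tilde x|<1\}$ satisfies $\bar b^2\,\mathrm{Leb}(X_0)\le\eta$.

\emph{Hidden layers.} In layer $l$, choose $2r$ disjoint groups of $m_l\le k/(2r)$ nodes, labeled $(t,+)$ and $(t,-)$. Their \emph{signals} are $\chi_t(x)$ and $1-\chi_t(x)$ respectively. Nodes outside the groups keep the prior. All weights of a group node have normalized standard deviation $s\le1$. Their normalized means are as follows, for a large number $B$.
\begin{itemize}
\item In layer $1$, a node of group $(t,\pm)$ has mean vector $\pm B\sqrt{p+1}\,w_t$.
\item In layer $l\ge2$, it has mean $\pm2B\sqrt{k+1}/m_{l-1}$ on each weight from group $(t,+)$, the opposite mean on each weight from group $(t,-)$, and mean zero elsewhere.
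\end{itemize}
Summing the costs gives
\begin{equation}\label{e:Hq}
H(q)\le A'k\Big\{B^2+B^2\sum_{l=2}^L\frac{m_l}{m_{l-1}}+\log(1/s)\sum_{l=1}^Lm_l\Big\}.
\end{equation}

\emph{Reliability.} Fix $x\notin X_0$. Call a group node \emph{correct} if $a+vg\ge B/2$ when its signal is $1$, and $a+vg\le-B/2$ when its signal is $0$. Its output is then within $e^{-\zeta B/2}\le1/8$ of the signal. Call a layer correct if at most a fraction $1/8$ of each group is incorrect.

If layer $l-1$ is correct, each of its group averages is within $1/4$ of the signal. For every group node of layer $l$, the mean $a$ then has the right sign and $|a|\ge Bu$, where $u=|\tilde h^{l-1}|\ge1$. The same holds in layer $1$. Since $v\le su$, the group nodes are incorrect independently, each with probability at most $e^{-B^2/(8s^2)}$. For $B\ge12$, a given group has too many incorrect nodes with probability at most
\[
2^{m_l}e^{-m_lB^2/(64s^2)}\le e^{-m_lB^2/(100s^2)} .
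\]
Hence all layers are correct except with probability $2rS$, where $S=\sum_le^{-m_lB^2/(100s^2)}$.

\emph{Choice of parameters.} Let $m=\lfloor k/(2r)\rfloor$ and let $B_0$ be a large constant.
\begin{enumerate}
\item[(a)] If $L\le\log k$, take $s=1$, $B=B_0$ and $m_l=\lceil m^{(L-l)/L}\rceil$. Then $m_l/m_{l-1}\le8rk^{-1/L}$ and $m_l\ge1+(L-l)/2$.
\item[(b)] If $L>\log k$ and $\log L\le k\log\log L$, take $s=1$, $m_l=m$ and $B^2=B_0^2(1+m^{-1}\log L)$.
\item[(c)] If $L>\log k$ and $\log L>k\log\log L$, take $s^{-2}=1+\log L$, $m_l=1$ and $B=B_0$.
\end{enumerate}
In each case $S\le2e^{-B_0^2/100}$. The right side of \eqref{e:Hq} is of order $k+Lk^{1-1/L}$ in case (a), $L(k+\log L)$ in case (b), and $Lk\log\log L$ in case (c). Since $k^{1/L}\le e$ in case (b), we get $H(q)\le A'\cC_n$ in all three cases.

\emph{Output layer.} For each $t$, pick one node of group $(t,+)$ in layer $L$ and give its output weight mean $b_t$. All other output weights have mean zero, and all have variance $1/n$. This gives the bound on $H_\beta(q)$. For $x\notin X_0$, the picked nodes are all correct except with probability $2rS+re^{-B_0^2/8}$. Therefore
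\[
E_q\|f_\theta-f^\circ\|_2^2\le\frac{k+1}n+\eta+\bar b^2\big(2rS+re^{-B_0^2/8}+e^{-\zeta B_0}\big)\le3\eta
\]
for large $B_0$ and $n$. This proves \eqref{e:goal}.
\end{proof}

\begin{proposition}\label{p:box}
If $Lk\log k=o(n)$, then for every $\delta>0$, w.h.p.\ some product law $q$ has $J(q)\le\delta n$.
\end{proposition}

\begin{proof}
Use the preceding construction with $m_l=1$ and $B=B_0$. Replace the Gaussian factor of each weight of a group node by the uniform law with the same mean and half-length $\zeta/k$. Do the same for the output weights, with half-length $k^{-2}$.

The normalized pre-activation of a group node now differs from $a$ by at most $(k+1)/k\le B/2$. For $x\notin X_0$, every group node is therefore correct with probability one. Hence $E_q\|f_\theta-f_0\|_2^2\le10\eta$ for large $B_0$ and $n$. There are $O(Lk)$ uniform factors, and the squares of their means sum to $O(Lk)$. So $\KL(q,\Pi)\le A'Lk\log k=o(n)$. Conclude as after \eqref{e:goal}.
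\end{proof}

\begin{proposition}\label{p:floor}
If $L\le\max(n,k)$, then w.h.p.
\[
H_\beta(\pi^*)\ge\frac k2\log n-0.9\,\Lambda(\pi^*)-Ak-\frac n{\log n}.
\]
\end{proposition}

\begin{proof}
Write $\Lambda=\Lambda(\pi^*)$. Since $H_\beta\ge0$, the claim is trivial if $k<n/\log^2n$. So assume $k\ge n/\log^2n$. Then $\log k\ge0.95\log n$ and $L\le k^2$, and the claim is again trivial if $\Lambda>0.6k\log k$. So assume also $\Lambda\le0.6k\log k$. By \eqref{e:crude}, $H(\pi^*)\le k\log^3k$ w.h.p.

Call a node \emph{light} if it costs at most $k^{0.1}$. All but $k^{0.95}$ nodes of the network are light. Call a vector $h$ \emph{full} if $|\tilde h|^2\ge k^{0.15}$. For a layer with input $h$, put $\alpha_j=a_j/|\tilde h|$. By the definition of $\Lambda$,
\begin{equation}\label{e:alpha}
\sum_j\alpha_j^2\le2\Lambda\le1.2\,k\log k .
\end{equation}
So, for every input, at least $k/6$ light nodes of the layer have $\alpha_j^2\le1.5\log k$. If $h$ is full and node $j$ is light, Lemma \ref{l:node}(2) gives $v_j^2\ge0.99|\tilde h|^2$. The normal tail bound then gives, for an absolute constant $c>0$,
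\begin{equation}\label{e:on}
P(\text{the output of node }j\text{ is at least }1/2\mid h)\ge c\,e^{-0.52\alpha_j^2}.
\end{equation}

\emph{The hidden layers are full.} Fix $x$. In layer $1$ we have $|\tilde x|^2\le p+1$. So each of the $k/6$ nodes above has output at least $e^{-A\sqrt{\log k}}$ with probability at least $1/2$. By Chernoff's bound, $h^1(x)$ is full except with probability $e^{-k/96}$.

In a later layer with full input, \eqref{e:on} shows that each of $k/6$ nodes has output at least $1/2$ with probability at least $ck^{-0.78}$. By Chernoff's bound, the output is full except with probability $\exp(-k^{0.2})$. Since $L\le k^2$, all layers are full with probability at least $1/2$.

\emph{The last layer.} Let $L\ge2$. Draw $x$ uniformly from the design points and $W$ from $\pi^*$. Let $\bar E$ denote expectation conditional on $h^{L-1}(x)$ being full. For a light node $j$ of layer $L$, \eqref{e:on} and Jensen's inequality give
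\begin{equation}\label{e:rho}
\log\rho_j\ge\log\Big(\frac c8\,\bar Ee^{-0.52\alpha_j^2}\Big)\ge-A-0.52\,\bar E\alpha_j^2 .
\end{equation}
If $L=1$, let $\bar E$ be the average over the design points. Then $\rho_j\ge\frac18\bar Ee^{-2\zeta|a_j|}$ and $2\zeta|a_j|\le A+0.52\alpha_j^2$. So the final bound in \eqref{e:rho} holds in this case too.

By the variance formula of Lemma \ref{l:null}, the divergence of $\beta_j$ from its prior is at least $\frac12\log(n\rho_j)-A$. Sum this over the light nodes of layer $L$, and use \eqref{e:rho} and \eqref{e:alpha}. The result is
\[
H_\beta(\pi^*)\ge\frac{k-k^{0.95}}2\log n-0.52\Lambda-Ak .
\]
Since $k^{0.95}\log n\le k$, the proof is complete.
\end{proof}

\begin{proposition}\label{p:fit}
Suppose $k=o(n)$ and $L\le n$, and fix $\delta>0$. Then w.h.p.\ every law $q$ of $\theta$ with $H(q)<\infty$ and
\[
H(q)-0.9\,E_q\Gamma-E_qG\le\delta n
\]
satisfies $H(q)+E_q|\Delta_\theta|^2\le A(\delta+\sqrt\delta)n$.
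\end{proposition}

\begin{proof}
Let $P_W$ be the orthogonal projection of $\mathbb R^n$ onto the span of the vectors $(f_0(x_i))_i$ and $(\tilde h_j^L(x_i))_i$, $0\le j\le k$. Put $R=|P_W\xi|^2/|\xi|^2$ and $\bar R=E_qR$. Since $\Delta_\theta$ lies in this span,
\[
2\hs^2G(\theta)=|\xi|^2R-|P_W\xi-\Delta_\theta|^2 .
\]
By \eqref{e:S}, $|\xi|^2/\hs^2\le n+o_P(n)$. The hypothesis on $q$ thus gives
\begin{equation}\label{e:fit1}
H(q)-0.9E_q\Gamma-\frac n2\bar R+\frac{E_q|P_W\xi-\Delta_\theta|^2}{2\hs^2}\le\delta n+o_P(n),
\end{equation}
where the remainder does not depend on $q$.

Put $\lambda=1-\min(\delta,0.05)$, and let $d\in\{k+2,k+3\}$ be even. Given $W$ and the design, $R$ is stochastically smaller than a $\mathrm{Beta}(d/2,(n-d)/2)$ variable. Hence, for large $n$,
\[
E_\xi(1-R)^{-\lambda n/2}\le\prod_{i=0}^{d/2-1}\frac{n-d+2i}{n-d-\lambda n+2i}\le\Big(\frac2{1-\lambda}\Big)^{d/2}=e^{o(n)} .
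\]
Under the prior, $\|W^l\|_\op/\zeta$ exceeds $2\sqrt{k+1}+t$ with probability at most $e^{-t^2/2}$ \citep[Theorem II.13]{DS01}. Since $\lambda<1$, this gives $\int e^{\lambda\Gamma}d\Pi\le Le^{O(k)}=e^{o(n)}$. By Fubini's theorem and Markov's inequality, w.h.p.
\[
\int e^{\lambda\Gamma}(1-R)^{-\lambda n/2}\,d\Pi\le e^{o(n)} .
\]
On this event, \eqref{e:DV} and $-\log(1-R)\ge R+R^2/2$ give, for all $q$,
\begin{equation}\label{e:fit2}
H(q)\ge\lambda\Big(E_q\Gamma+\frac n2\bar R+\frac n4\bar R^2\Big)-o(n).
\end{equation}
Insert \eqref{e:fit2} in \eqref{e:fit1}, and use $(1-\lambda)\bar R\le\delta$. We obtain w.h.p.
\[
0.05\,E_q\Gamma+0.95\,\frac n4\bar R^2+\frac{E_q|P_W\xi-\Delta_\theta|^2}{2\hs^2}\le2\delta n .
\]
Thus $E_q\Gamma\le40\delta n$ and $\bar R\le3\sqrt\delta$. The bound on $H(q)$ now follows from \eqref{e:fit1}. The bound on $E_q|\Delta_\theta|^2$ follows from $|\Delta_\theta|^2\le2|P_W\xi-\Delta_\theta|^2+2|\xi|^2R$.
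\end{proof}

\begin{proposition}\label{p:gen}
Suppose $k=o(n)$. If data-dependent laws $q_n$ satisfy $H(q_n)+E_{q_n}|\Delta_\theta|^2=o_P(n)$, then $q_n$ is consistent at $f_0$.
\end{proposition}

\begin{proof}
Fix $\eta>0$ and put $S_\theta=\{x:|f_\theta(x)-f_0(x)|>\eta\}$. For fixed $W$, the functions $f_\theta$ form a linear space of dimension at most $k+1$. So $S_\theta$ is a union of two sets, each from a class of VC dimension at most $k+1$. By Sauer's lemma, the sets $S_\theta$ pick out at most $N=(2en/(k+1))^{2(k+1)}=e^{o(n)}$ subsets of any $2n$ points.

Let $\mathcal B$ be the set of $W$ for which the empirical and Lebesgue measures of $S_\theta$ differ by more than $\eta$ for some $\beta$. By the inequality of \cite{VC71}, a fixed $W$ lies in $\mathcal B$ with probability at most $4Ne^{-n\eta^2/8}$. By Fubini's theorem and Markov's inequality, $\Pi(\mathcal B)\le e^{-n\eta^2/10}$ w.h.p. Hence $q_n(\mathcal B)=o_P(1)$ by \eqref{e:DV}. For $W\notin\mathcal B$,
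\[
d_H(l_0,l_\theta)\le2\,\mathrm{Leb}(S_\theta)+\frac{\eta^2}{4\sigma_0^2}\le2\eta+\frac{2|\Delta_\theta|^2}{n\eta^2}+\frac{\eta^2}{4\sigma_0^2}.
\]
Integrate with respect to $q_n$, let $n\to\infty$, and then let $\eta\to0$.
\end{proof}

\subsection{Lemmas and Propositions for necessity in Theorem \ref{t:main} and for Theorem \ref{t:fail}}

\begin{proposition}\label{p:budget}
The following hold w.h.p.
\begin{enumerate}
\item If $L\le\max(n,k)$, then $H(\pi^*)\le A'(k+n)$.
\item If $L>\max(n,k)$, then $H(\pi^*)=o(\cC_n)$.
\item If $k=o(n)$, $L\le n$ and $\|f_0\|_2>0$, then $H(\pi^*)\le A(\|f_0\|_2+\|f_0\|_2^2)n$.
\end{enumerate}
\end{proposition}

\begin{proof}
For part 1, combine \eqref{e:crude} with Proposition \ref{p:floor} and the bound $\Lambda\le H$. In part 2 we have $\cC_n\ge Lk/e\ge nk/e$, while the right side of \eqref{e:crude} is $o(nk)$. For part 3, \eqref{e:null}, \eqref{e:Lam} and Proposition \ref{p:floor} show that $\pi^*$ satisfies the hypothesis of Proposition \ref{p:fit} with $\delta=\|f_0\|_2^2/\sigma^2$.
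\end{proof}

\begin{proposition}\label{p:wide}
Suppose $k\ge\epsilon n$ and $L\le\max(n,k)$. Then $E_{\pi^*}d_H(l_0,l_\theta)\ge c$ w.h.p., where $c>0$ depends on $\epsilon$ and $f_0$ but not on the sequences $k_n$ and $L_n$.
\end{proposition}

\begin{proof}
By Proposition \ref{p:budget}(1), $H(\pi^*)\le Bk$ w.h.p., where $B=A'(1+1/\epsilon)$. So at least $k/2$ nodes of layer $L$ cost at most $2B$. Put $\lambda=e^{-A_1(1+2B)}$ and fix $x$. By Lemma \ref{l:node}(3) and Chernoff's bound, $|h^L(x)|^2\ge\lambda^3k/4$ with $\pi^*$-probability at least $1/2$.

By Lemma \ref{l:null}, w.h.p.\ every $\beta_j$ has variance at least $1/(An)$. On the event above, $f_\theta(x)$ is therefore Gaussian given $W$, with variance at least $w^2=\lambda^3\epsilon/(4A)$. Such a variable is at distance at least $w/2$ from $f_0(x)$ with probability at least $1/2$. Integrating over $x$ gives the claim with $c=\omega(w/2)/4$.
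\end{proof}

For a block of consecutive layers, let $\vartheta$ be the largest total variation distance between the laws of its output under two inputs. This is the contraction coefficient of \cite{Dob56}. Since $\beta$ is independent of $W$, the quantity $\tau(q)$ is at most the product of the coefficients of any disjoint blocks.

\begin{lemma}\label{l:contract}
There is a constant $c_1>0$ with the following property. If $Lk^{-1/L}\to\infty$, then $\tau(q)\to0$ uniformly over $q\in\cQ_n$ with $H(q)\le c_1Lk^{1-1/L}$.
\end{lemma}

\begin{proof}
\emph{Choice of a block.} Let $\ell=\min(L,\lceil\log k\rceil)$ and $\gamma=2ec_1\le1$. Then $\ell\to\infty$, and $k^{1/\ell}\le\ell$ eventually. Some block of $\ell$ consecutive layers costs at most $\gamma\ell k^{1-1/\ell}$. This is clear if $\ell=L$. Otherwise it follows by averaging over at least $L/(2\ell)$ disjoint blocks, since $k^{1/\ell}\le e$.

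Number the layers of this block $1,\dots,\ell$, and write their costs as $ke_1,\dots,ke_\ell$. Thus $\sum_le_l\le\gamma\ell k^{-1/\ell}$. For $l\ge2$, put
\[
b_l=1+e_{l-1}+e_l,\qquad v_{*l}^2=ke^{-A_2b_l}.
\]
Then $\sum_lb_l\le3\ell$. If $\gamma$ is small, $v_{*l}^2\ge\sqrt k$ for all $l$.

Start two copies $h,h'$ of the chain \eqref{e:chain} from arbitrary inputs, and drive them with the same variables $g_j$. Let $d^l$ be the vector with coordinates $E|h_i^l-h_i'^l|$. Let $F_l$ be the event that $v_j,v_j'\ge v_{*l}$ for all nodes $j$ of layer $l$. It is determined by the outputs of layer $l-1$. By Lemma \ref{l:var}(2), $P(F_l^c)\le\epsilon_k:=2ke^{-\sqrt k}$.

\emph{Differences of means and variances.} Fix $l\ge2$ and write $v_*=v_{*l}$ and $z_i=|h_i^{l-1}-h_i'^{l-1}|$. Let $\kappa_j$ be the cost of node $j$. Put $t_{ji}^2=(s_{ji}^2-2)_+$, so that $\sum_it_{ji}^2\le4\kappa_j$ by \eqref{e:cost}. Split $v_j^2$ according to $s_{ji}^2=\min(s_{ji}^2,2)+t_{ji}^2$, and use $|v_j-v_j'|=|v_j^2-v_j'^2|/(v_j+v_j')$. On $F_l$ this gives
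\begin{equation}\label{e:diff}
|a_j-a_j'|\le\sum_i|\mu_{ji}|z_i,\qquad |v_j-v_j'|\le U+\sum_it_{ji}z_i,\qquad U=\frac2{v_*}\sum_iz_i .
\end{equation}
Put $V_j=\sum_i(|\mu_{ji}|+t_{ji})z_i$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{e:UV}
EU\le\frac{2\sqrt k}{v_*}|d^{l-1}|,\qquad EV_j\le A\sqrt{\kappa_j}\,|d^{l-1}|,\qquad E|V|\le A\sqrt{ke_l}\,|d^{l-1}| .
\end{equation}
For the last bound, first apply the triangle inequality to write $|V|$ as at most a sum over the columns $i$.

\emph{One step.} For $v\ge v_*$ and a standard normal $g$, substitute $y=\zeta(a+vg)$. Since $\int\psi'=1$ and $\int|y|\psi'(y)\,dy\le2$, we get
\[
E\,\zeta\psi'(\zeta(a+vg))\le\frac1{v_*},\qquad
E\,|g|\,\zeta\psi'(\zeta(a+vg))\le\min\Big\{\frac1{v_*},\ \frac{|a|+2/\zeta}{v_*^2}\Big\}.
\]
Integrate along the segment from $(a_j,v_j)$ to $(a_j',v_j')$, on which $|a|\le\sqrt{2\kappa_j(k+1)}$. By \eqref{e:diff}, on $F_l$ the conditional mean of $|h_j^l-h_j'^l|$ is at most
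\[
\frac{V_j}{v_*}+A\,U\,\frac{\sqrt{\kappa_jk}+1}{v_*^2}.
\]
With \eqref{e:UV}, this gives $d_j^l\le e^{Ab_l}\big(\sqrt{\kappa_j/k}+1/k\big)|d^{l-1}|+\epsilon_k$. Therefore
\begin{equation}\label{e:rec}
|d^l|\le e^{Ab_l}(e_l+1/k)^{1/2}\,|d^{l-1}|+\sqrt k\,\epsilon_k .
\end{equation}

\emph{Conclusion.} In layer $\ell$, apply Lemma \ref{l:tv} conditionally on the outputs of layer $\ell-1$. By \eqref{e:diff} and \eqref{e:UV}, the total variation distance between the two output laws is at most
\[
\frac{\sqrt k\,EU+E|V|}{v_{*\ell}}+\epsilon_k\le e^{Ab_\ell}|d^{\ell-1}|+\epsilon_k .
\]
Iterate \eqref{e:rec}, starting from $|d^1|\le\sqrt k$. With $A$ independent of $\gamma$, we obtain
\[
\vartheta\le e^{A\ell}\Big\{\sqrt k\prod_{l=2}^{\ell-1}(e_l+1/k)^{1/2}+\ell\sqrt k\,\epsilon_k\Big\}.
\]
The second term tends to zero, because $e^{A\ell}$ is at most a power of $k$. By the inequality of arithmetic and geometric means, the product is at most $(3\gamma k^{-1/\ell})^{(\ell-2)/2}$ for large $n$. The first term is thus at most
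\[
e^{A\ell}(3\gamma)^{(\ell-2)/2}k^{1/\ell}\le\ell\,e^{A\ell}(3\gamma)^{(\ell-2)/2},
\]
which tends to zero if $\gamma$ is small enough.
\end{proof}

\begin{lemma}\label{l:block}
A block of three consecutive layers with total cost $C$ satisfies
\[
1-\vartheta\ge\exp\big(-Abk-e^{Ab}\big),\qquad b=1+C/k .
\]
\end{lemma}

\begin{proof}
Let $v_*^2=ke^{-A_2b}$. We couple two copies of the chain, one layer at a time.

\emph{First layer.} Run the copies independently. By Lemma \ref{l:node}(3), all nodes are on in both copies with probability at least $e^{-2A_1bk}$. Suppose this happens. By Lemma \ref{l:var}(1), in both copies the second layer has $|\tilde h|\ge v_*$ for its input and $v_j\ge v_*$ for all $j$.

\emph{Second layer.} Consider a node whose cost satisfies $44\kappa_j\le v_*^2$. By Lemma \ref{l:node}, in both copies
\[
|a_j|\le\sqrt{8\kappa_j}\,v_j,\qquad v_*^2\le v_j^2\le(2+4\kappa_j)(k+1).
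\]
On the interval $[0,v_*]$, the densities of $N(a_j,v_j^2)$ and $N(a_j',v_j'^2)$ are therefore both at least $e^{-A(b+\kappa_j)}/v_*$. So the two outputs can be coupled to be equal and at least $1/2$, hence on, with probability at least $e^{-A(b+\kappa_j)}$.

The remaining nodes number at most $N=44C/v_*^2\le e^{Ab}$. Run them independently in the two copies. Then, with probability at least $e^{-Abk}$, all nodes of the second layer are on in both copies, and the two outputs differ in at most $N$ coordinates. Suppose this happens.

\emph{Third layer.} Lemma \ref{l:var}(1) gives $v_j,v_j'\ge v_*$. We have $|a-a'|^2\le2CN$. Also $(v_j-v_j')^2\le\sum_is_{ji}^2(h_i-h_i')^2$, so \eqref{e:cost} gives $|v-v'|^2\le2kN+4C$. Hence $D^2\le e^{Ab}$ in Lemma \ref{l:tv}, and the outputs can be coupled to agree with probability at least $\frac12\exp(-e^{Ab})$. Multiplying the three probabilities proves the lemma.
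\end{proof}

\begin{proposition}\label{p:forget}
There is a constant $c_0>0$ with the following property. If $\cC_n/k_n\to\infty$, then $\tau(q)\to0$ uniformly over $q\in\cQ_n$ with $H(q)\le c_0\cC_n$.
\end{proposition}

\begin{proof}
Put $T=\min\{k\log\log L,\log L\}$, and let $c_2\in(0,1)$ be a small constant. By passing to subsequences, it is enough to treat the following two cases.

\emph{The case $k\le c_2\log L$.} Here $L\to\infty$ and $T\ge k$, so $\cC_n\le3LT$. If $c_0\le c_2/3$, then $H(q)\le c_2LT$. Among $\lfloor L/3\rfloor$ disjoint blocks of three layers, at least $L/7$ then cost at most $7c_2T$. For each of these,
\[
Abk+e^{Ab}\le8Ac_2\log L+e^A(\log L)^{7Ac_2}\le\tfrac12\log L,
\]
provided $c_2$ is small and $n$ is large. Lemma \ref{l:block} gives $\tau(q)\le(1-L^{-1/2})^{L/7}\to0$.

\emph{The case $k>c_2\log L$.} If $L\ge\log k$, then $LT\le Lk/c_2\le(e/c_2)Lk^{1-1/L}$. If $L<\log k$, then $LT\le\log^2k\le k$. In either case,
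\[
\cC_n\le2k+(1+e/c_2)Lk^{1-1/L}.
\]
Since $\cC_n/k\to\infty$, it follows that $Lk^{-1/L}\to\infty$ and that $\cC_n\le(2+e/c_2)Lk^{1-1/L}$ eventually. Lemma \ref{l:contract} applies if $c_0\le c_1/(2+e/c_2)$.
\end{proof}

\end{document}
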